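# A SHORT PROOF OF STRONG CONVERGENCE FOR AN EXPLICIT ITERATIVE SCHEME FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Muangchoo's theorem that an inertial subgradient extragradient method converges strongly to the minimum-norm solution of a solvable pseudomonotone equilibrium problem in a real Hilbert space. The proof needs no preliminary boundedness lemma, no division into cases, no lemma of Maingé type and no convexity of the solution set. The bifunction is weakly upper semicontinuous in its first argument, and convex and subdifferentiable in its second. Two conditions that the original proof uses tacitly are made explicit: the half-spaces must contain the feasible set, and the step sizes must stay away from zero. The latter follows from the Lipschitz-type inequality if it also holds at the infeasible iterates. Two examples show that the theorem is false if either condition is dropped.

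## 1. Introduction

Throughout, $\mathbb K$ is a non-empty closed convex subset of a real Hilbert space $\mathbb E$, and $f:\mathbb E\times\mathbb E\to\mathbb R$ vanishes on the diagonal of $\mathbb K$. The *equilibrium problem* [1] is:

$$\text{Find } p\in\mathbb K \text{ such that } f(p,z)\ge 0,\quad \forall z\in\mathbb K. \tag{EP}$$

Its solution set is denoted by $\Sigma$. We work with the following conditions.

**(h1)** If $x,y\in\mathbb K$ and $f(x,y)\ge0$, then $f(y,x)\le0$.

**(h2)** There are $c_1,c_2>0$ such that, for all $y\in\mathbb K$ and $x,z\in\mathbb E$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

**(h3)** If $y_n\in\mathbb K$ and $y_n\rightharpoonup q$, then $\limsup_n f(y_n,z)\le f(q,z)$ for all $z\in\mathbb K$.

**(h4)** For each $x\in\mathbb E$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb E$.

Korpelevich's extragradient method [2] was carried over to (EP) in [3, 4]. Later versions replace the second feasible set by a half-space [5, 6], obtain strong convergence from Halpern's anchoring [7, 6], use adaptive step sizes [8], or add inertia [9]. Muangchoo [10] combined these features in Algorithm 1 below and showed that its iterates converge strongly to $P_\Sigma(0)$ [10, Theorem 3.1].

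The proof in [10] first shows that the iterates are bounded. It then quotes the convexity of $\Sigma$ in order to use the variational characterization of $P_\Sigma(0)$. Finally it treats two cases, by the lemmas of Xu [11] and Maingé [12]. The usual shortcut is the lemma of Saejung and Yotkaew [13], which moves the two cases into a statement about real sequences.

The closest arguments that we know concern other anchored iterations. Khatibzadeh and Mohebbi [14, Theorem 2.3] keep the negative term in the expansion of a squared convex combination and use weak lower semicontinuity, but they finish with the Saejung–Yotkaew lemma. Sulaver [15, Lemma 2.2] avoids cases by dividing the residual by the anchoring weight; we also recall this device from earlier work of Y. Yao and co-authors on split feasibility problems. Both [14] and [15] prove boundedness first and use convexity of the solution set.

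This suggests a question: *can the boundedness step, the convexity of $\Sigma$ and the subsequence lemmas all be removed?*

They can. We borrow the two devices just described, and observe that together they produce a single quantity $d_n$ whose size controls both the iterate and the residual. The contributions are as follows.

(i) We prove the theorem of [10] from one norm identity and the single estimate $\liminf d_n\ge\min_{q\in\Sigma}\|q\|^2$. The whole proof is in Sections 2 and 3.

(ii) We show that two points in the wording of [10] need correction. First, (h2) is printed there for $x,y,z\in\mathbb K$ only, although the algorithm evaluates $f$ outside $\mathbb K$. The proof in [10] uses $\inf\chi_n>0$ for the step sizes, at its (21) and (36), and this does not follow from the printed condition. Second, the subgradient in STEP 4 is left arbitrary there, although (10) and (36) of [10] rely on $\mathbb K\subset\mathbb E_n$. Read literally on either point, the statement is false (Section 5). Our theorem assumes only what that proof uses.

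## 2. Preliminaries

We use weak sequential compactness of bounded sets, weak closedness of $\mathbb K$, weak lower semicontinuity of the norm, and the identity

$$\|(1-s)x+sy-z\|^2=(1-s)\|x-z\|^2+s\|y-z\|^2-s(1-s)\|x-y\|^2. \tag{1}$$

The following three-point inequality is classical (cf. [16]).

**Lemma 2.1.** *Let $g:\mathbb E\to\mathbb R$ be convex, let $t\in\mathbb E$, and let $v$ minimize $h=g+\|\cdot-t\|^2$ over a convex set $C$. Then $h(v)+\|z-v\|^2\le h(z)$ for all $z\in C$.*

*Proof.* For $0<s<1$, convexity and (1) give
$$h(v)\le h\big((1-s)v+sz\big)\le(1-s)h(v)+sh(z)-s(1-s)\|z-v\|^2.$$
Subtract $(1-s)h(v)$, divide by $s$, and let $s\to0$. $\square$

## 3. Main results

**Algorithm 1** ([10])

**STEP 0:** Fix $\alpha,\chi_0>0$, $\mu\in(0,1)$ and $x_{-1},x_0\in\mathbb K$. Fix $\beta_n\in(0,1)$ and $\epsilon_n>0$ with $\beta_n\to0$, $\sum\beta_n=\infty$ and $\epsilon_n/\beta_n\to0$.

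**STEP 1:** Pick $\alpha_n\in[0,\alpha/2]$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$.

**STEP 2:** Put $t_n=(1-\beta_n)[x_n+\alpha_n(x_n-x_{n-1})]$.

**STEP 3:** Let $y_n$ minimize $2\chi_nf(t_n,\cdot)+\|\cdot-t_n\|^2$ over $\mathbb K$. Stop if $y_n=t_n$.

**STEP 4:** Pick $\omega_n\in\partial_2f(t_n,y_n)$ such that $\mathbb K$ is contained in
$$\mathbb E_n=\{z\in\mathbb E:\langle t_n-\chi_n\omega_n-y_n,\,z-y_n\rangle\le0\}.$$

**STEP 5:** Let $x_{n+1}$ minimize $2\chi_nf(y_n,\cdot)+\|\cdot-t_n\|^2$ over $\mathbb E_n$.

**STEP 6:** Put
$$r_n=\|t_n-y_n\|^2+\|x_{n+1}-y_n\|^2,\qquad \Delta_n=f(t_n,x_{n+1})-f(t_n,y_n)-f(y_n,x_{n+1}).$$
Set $\chi_{n+1}=\min\{\chi_n,\mu r_n/(2\Delta_n)\}$ if $\Delta_n>0$, and $\chi_{n+1}=\chi_n$ otherwise. Return to STEP 1 with $n+1$ in place of $n$.

The existence of $\omega_n$ in STEP 4 is exactly the optimality condition for STEP 3. The step sizes are positive, because $r_n=0$ forces $\Delta_n=0$. As in [10], the convergence statement concerns runs that do not stop.

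The next estimate is of a standard type (cf. [6, 10]). We state it for every feasible point, so that it can be used twice.

**Lemma 3.1.** *Assume (h4), and put $\kappa_n=1-\mu\chi_n/\chi_{n+1}$. Then*
$$\|x_{n+1}-z\|^2+\kappa_nr_n\le\|t_n-z\|^2+2\chi_nf(y_n,z),\qquad\forall z\in\mathbb K. \tag{2}$$

*Proof.* The function in STEP 3 has the subgradient $2(\chi_n\omega_n+y_n-t_n)$ at $y_n$. By the definition of $\mathbb E_n$, the point $y_n$ therefore minimizes this function over $\mathbb E_n$ as well. Apply Lemma 2.1 on $\mathbb E_n$, first to $y_n$ with test point $x_{n+1}$, and then to $x_{n+1}$ with test point $z$:
$$\begin{aligned}
2\chi_nf(t_n,y_n)+r_n&\le2\chi_nf(t_n,x_{n+1})+\|x_{n+1}-t_n\|^2,\\
2\chi_nf(y_n,x_{n+1})+\|x_{n+1}-t_n\|^2+\|x_{n+1}-z\|^2&\le2\chi_nf(y_n,z)+\|t_n-z\|^2.
\end{aligned}$$
Add these and use $2\Delta_n\le\mu r_n/\chi_{n+1}$, which holds by STEP 6. $\square$

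**Theorem 3.1.** *Assume (h1), (h3), (h4) and $\Sigma\ne\emptyset$, and let $\{x_n\}$ be an infinite sequence generated by Algorithm 1. If (h2) holds, or more generally if $\inf\chi_n>0$, then $\{x_n\}$ converges strongly to $P_\Sigma(0)$, the unique solution of least norm.*

*Proof.* Under (h2) we have $\Delta_n\le cr_n$ with $c=\max\{c_1,c_2\}$, so $\chi_n\ge\min\{\chi_0,\mu/(2c)\}$ by induction. Thus the non-increasing sequence $\{\chi_n\}$ has a positive limit, and $\kappa_n\to1-\mu>0$. By (h3), the set $\Sigma$ is weakly sequentially closed, so it contains a point $p$ of least norm. Put $a_n=\|x_n-p\|^2$.

Write STEP 2 as $t_n=(1-\beta_n)x_n+\beta_nu_n$, where $u_n=(1-\beta_n)\alpha_n(x_n-x_{n-1})/\beta_n$. Then $\|u_n\|\le\epsilon_n/\beta_n\to0$. Since $t_n-u_n=(1-\beta_n)(x_n-u_n)$, identity (1) gives
$$\|t_n-p\|^2\le(1-\beta_n)a_n+\beta_n\big(\|p-u_n\|^2-\|t_n-u_n\|^2\big).$$
By (h1) we have $f(y_n,p)\le0$, so (2) with $z=p$ yields
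$$a_{n+1}\le(1-\beta_n)a_n+\beta_n\big(\|p-u_n\|^2-d_n\big),\qquad d_n:=\|t_n-u_n\|^2+\frac{\kappa_nr_n}{\beta_n}. \tag{3}$$

We claim that
$$\liminf_{n\to\infty}d_n\ge\|p\|^2. \tag{4}$$
Let $\rho$ be a real number such that $d_n\le\rho$ along a subsequence. Along it, $t_n$ is bounded and $r_n=O(\beta_n)\to0$, so $y_n-t_n\to0$ and $x_{n+1}-t_n\to0$. Pass to a further subsequence with $t_n\rightharpoonup q$. Then $y_n\rightharpoonup q\in\mathbb K$. For every $z\in\mathbb K$ and all large $n$ in this subsequence, (2) gives
$$2\chi_nf(y_n,z)\ge\|x_{n+1}-z\|^2-\|t_n-z\|^2\longrightarrow0.$$
Since $\inf\chi_n>0$, condition (h3) shows that $q\in\Sigma$. Hence, along the same subsequence,
$$\|p\|^2\le\|q\|^2\le\liminf\|t_n-u_n\|^2\le\rho,$$
which proves (4).

Let $\varepsilon>0$. By (4) and $u_n\to0$, there is $N$ such that $\|p-u_n\|^2-d_n\le\varepsilon$ for all $n\ge N$. For these $n$, (3) gives
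$$a_{n+1}-\varepsilon\le(1-\beta_n)(a_n-\varepsilon)\le\dots\le(a_N-\varepsilon)\prod_{k=N}^n(1-\beta_k).$$
The product tends to $0$ because $\sum\beta_k=\infty$. Thus $\limsup a_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to p$. As $p$ was an arbitrary solution of least norm, there is only one such solution. $\square$

## 4. Theoretical application

The proof used (h3) twice: for the weak closedness of $\Sigma$, and to show that $q\in\Sigma$. Both uses need only the following property:

**(h3′)** If $y_n\in\mathbb K$, $y_n\rightharpoonup q$ and $\liminf_nf(y_n,z)\ge0$ for all $z\in\mathbb K$, then $q\in\Sigma$.

This gives the application to variational inequalities considered in [10].

**Corollary 4.1.** *Let $\mathcal L:\mathbb E\to\mathbb E$ be Lipschitz continuous and sequentially weakly continuous. Suppose that $f(x,y)=\langle\mathcal Lx,y-x\rangle$ satisfies (h1) and that $\Sigma\neq\emptyset$. Then every infinite sequence generated by Algorithm 1 converges strongly to $P_\Sigma(0)$.*

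*Proof.* Condition (h4) is clear, and (h2) holds because its left side equals $\langle\mathcal Lx-\mathcal Ly,z-y\rangle$. To check (h3′), pass to a subsequence along which the bounded sequence $f(y_n,q)$ tends to some $\gamma\ge0$. Then
$$f(y_n,z)\to f(q,z)+\gamma\ge0,\qquad\forall z\in\mathbb K.$$
If $\gamma=0$, we are done. If $\gamma>0$, we use Minty's classical argument with $z_s=q+s(z-q)$. For small $s>0$ we have $f(y_n,z_s)\to sf(q,z)+\gamma>0$, so $f(z_s,y_n)\le0$ for large $n$ by (h1). Letting $n\to\infty$ gives $\langle\mathcal Lz_s,z-q\rangle\ge0$. Letting $s\to0$ gives $f(q,z)\ge0$. $\square$

## 5. Numerical illustrations

The following two runs, analysed exactly, justify the corrections described in the Introduction. In both, $\alpha_n=0$.

**Example 5.1** (It is not enough to assume (h2) for $x,y,z\in\mathbb K$). Let $\mathbb E=\mathbb R$, $\mathbb K=[1,2]$ and $f(x,y)=F(x)(y-x)$, where
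$$F(x)=-1\ \ (x\ge1),\qquad F(x)=\tfrac43(1-x)\ \ (x<1).$$
On $\mathbb K$ we have $f(x,y)=x-y$. So (h1), (h3) and (h4) hold, (h2) holds for points of $\mathbb K$, and $\Sigma=\{2\}$. Take $\mu=\frac45$, $\beta_n=\frac1{n+2}$, $\chi_0=\frac12$ and $x_0=\frac54$.

We show by induction that $\chi_n=\beta_n$ and $x_n=1+\frac1{4(n+1)}$. These values give
$$t_n=1-\tfrac34\beta_n,\quad F(t_n)=\beta_n,\quad y_n=1,\quad\mathbb E_n=[1,\infty),\quad x_{n+1}=t_n+\chi_n=1+\tfrac14\beta_n.$$
Then $r_n=\frac58\beta_n^2$ and $\Delta_n=\frac14\beta_n(1+\beta_n)$, so $\chi_{n+1}=\beta_n/(1+\beta_n)=\beta_{n+1}$. The run never stops, and $x_n\to1\notin\Sigma$.

**Example 5.2** (The subgradient in STEP 4 cannot be arbitrary). Let $\mathbb E=\mathbb K=\mathbb C$, regarded as the Euclidean plane, and let
$$f(x,y)=\langle ix,y\rangle+g(y)-g(x),\qquad g(y)=6\max\{|y|-1,0\}.$$
Conditions (h1)–(h4) hold with $c_1=c_2=\frac12$, and $0\in\Sigma$. Take $\mu=\chi_0=\frac12$, so that $\chi_n=\frac12$ for all $n$. Take also $\beta_n=\frac1{n+10}$ and $x_0=1$.

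Suppose that $1\le|x_n|\le3$. Then $v_n=(1-\frac i2)t_n$ satisfies $1<|v_n|<4$, so $y_n=v_n/|v_n|\neq t_n$. The subgradient $\omega_n=it_n+6y_n$ gives $\mathbb E_n=\{z:\langle y_n,z\rangle\ge1\}$, whence $|x_{n+1}|\ge1$.

The points $y_n$ and $x_{n+1}$ are the images of $v_n$ and $t_n-\frac i2y_n$ under the proximal map of $g/2$ constrained to $\mathbb E_n$. This map is nonexpansive, so $|x_{n+1}-y_n|\le\frac12|t_n-y_n|\le2$ and $|x_{n+1}|\le3$. By induction $|x_n|\ge1$ for all $n$, so $\{x_n\}$ does not converge to $P_\Sigma(0)=0$.

## Conclusion

With the two tacit conditions of [10] made explicit, strong convergence of Algorithm 1 reduces to the recursion (3) and the bound (4). On any subsequence where $d_n$ is bounded, its first term supplies a weak cluster point and its second term makes that point a solution. For this reason no separate boundedness argument or case analysis is needed.

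## References

[1] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.

[2] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Matecon*, **12** (1976), 747–756.

[3] S. D. Flåm and A. S. Antipin, Equilibrium programming using proximal-like algorithms, *Math. Program.*, **78** (1996), 29–41.

[4] D. Q. Tran, M. L. Dung and V. H. Nguyen, Extragradient algorithms extended to equilibrium problems, *Optimization*, **57** (2008), 749–776.

[5] Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.

[6] D. V. Hieu, Halpern subgradient extragradient method extended to equilibrium problems, *Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat.*, **111** (2017), 823–840.

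[7] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.

[8] D. V. Hieu, P. K. Quy and L. V. Vy, Explicit iterative algorithms for solving equilibrium problems, *Calcolo*, **56**, No 2 (2019).

[9] N. T. Vinh and L. D. Muu, Inertial extragradient algorithms for solving equilibrium problems, *Acta Math. Vietnam.*, **44** (2019), 639–663.

[10] K. Muangchoo, *An explicit strong convergence iterative scheme for solving equilibrium problems*.

[11] H.-K. Xu, Another control condition in an iterative method for nonexpansive mappings, *Bull. Austral. Math. Soc.*, **65** (2002), 109–113.

[12] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899–912.

[13] S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75** (2012), 742–750.

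[14] H. Khatibzadeh and V. Mohebbi, On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979 (2016).

[15] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454 (2026).

[16] G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM J. Optim.*, **3** (1993), 538–543.
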